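# Gradient Descent Produces Geometric Layerwise Feature Compression in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In trained deep classifiers, the ratio of within-class to between-class variance tends to fall by a similar factor at every layer. Wang et al. proved this for deep linear networks under assumptions on the trained weights, and left the nonlinear case open. We prove it for ReLU networks of any depth, with all layers trained by gradient descent from a small Gaussian initialization and with no assumption on the trained weights. The data are $K$ orthonormal class centers perturbed by high-dimensional noise of arbitrary fixed strength. We show that gradient descent with backtracking fits the labels and that every hidden layer multiplies the variance ratio by $O(\xi^2)$, where $\xi$ is the initialization scale. With mean-only batch normalization, we prove a matching lower bound, so all layers compress at the same order. For two classes with this normalization, we also find the constant: in a network of depth $L$, each factor is asymptotic to $2^{1/L-1}\xi^2$. In that case, the angle between the class means is an explicit function of the compression.

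## 1 Introduction

A deep classifier receives classes that are widely spread and returns classes that are nearly points. A basic question in representation learning is how this work is divided among the layers, and why training divides it that way.

**Empirical results on layerwise compression.** Papyan, Han and Donoho [1] found that last-layer features collapse to their class means. He and Su [2] measured every layer and found that the logarithm of the relative within-class variability is nearly linear in the layer index. They called this the *law of equi-separation*. The networks in these experiments are nonlinear and are trained end to end from random weights.

**What is known for linear networks.** Wang et al. [3] proved a geometric law for deep linear networks on nearly orthonormal data. They assume that the trained weights are minimum-norm, balanced and approximately low-rank. They derive these properties from gradient flow when the data matrix is square and orthogonal and the flow is assumed to converge. The compression per layer is then proportional to the square of the initialization scale. Their experiments show a similar pattern in ReLU networks, and the first open problem they list is to prove it there.

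**Why ReLU networks are harder.** The linear proof uses balancedness to align the singular vectors of consecutive layers. ReLU destroys this conservation law, because each sample passes through its own gates. Moreover, from a small initialization the weights must travel much farther than their initial operator norm, so kernel-regime arguments do not apply. Even convergence of the loss requires a proof.

### 1.1 Our Contributions

We follow training from initialization until it fits the labels, and establish the following for a high-dimensional mixture model.

> *Gradient descent from initialization scale $\xi$ makes every ReLU layer multiply the relative within-class variance by $O(\xi^2)$. With centered features, every layer's factor is of order exactly $\xi^2$.*

- *Any depth, number of classes and noise level* (Theorem 1). Training reaches any fixed loss level along a path whose length is bounded independently of $\xi$, the width and the sample size. The resulting network obeys the geometric law.
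- *The sharp constant for two classes* (Theorem 2). We compute the factor, with an error bound that does not depend on the noise level. We also determine the between-class discrimination.
- *Other optimizers and class geometries* (Proposition 1). The upper bound holds for arbitrary class centers and for every network that fits the labels at bounded distance from initialization.

**Differences and connections to the existing literature.** To our knowledge, this is the first proof of geometric layerwise compression for deep nonlinear networks trained by gradient descent. The geometric laws in [3, 4] concern linear networks. The end-to-end guarantees in [5, 6] concern the last hidden layer, and require either a head of linear layers [5] or a single hidden layer [6]. Here every hidden layer is nonlinear, and we control each one.

### 1.2 Notation and Paper Organization

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a tuple of vectors or matrices, it is the Euclidean norm of all entries. Scalar functions act entrywise, $\odot$ is the entrywise product, and $[L]=\{1,\dots,L\}$.

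Section 2 gives the setup and Section 3 the results. Section 4 discusses earlier work, and Section 5 concludes. Appendix A contains the proofs, and Appendix B states the standard facts they use.

## 2 Preliminaries

### 2.1 Problem Setup

**Multi-class classification.** There are $K\ge2$ classes, each with $n$ samples $x_{k,i}\in\mathbb R^d$. The labels $y_k\in\mathbb R^{K-1}$ are unit vectors with $\langle y_k,y_{k'}\rangle=-1/(K-1)$ for $k\ne k'$. These are the centered and normalized one-hot labels. For $K=2$ they are $y_1=1$ and $y_2=-1$.

**Deep ReLU networks.** Let $\sigma(x)=\max\{x,0\}$. The network has $L\ge2$ layers, hidden width $m\ge d$, and weights $\Theta=(W_1,\dots,W_L)$. Starting from $h^0_{k,i}=x_{k,i}$, it computes
$$
z^l_{k,i}=W_l\big(h^{l-1}_{k,i}-\chi\mu^{l-1}\big)\quad(l\in[L]),\qquad h^l_{k,i}=\sigma(z^l_{k,i})\quad(l\in[L-1]),
$$
where $\mu^l$ is the mean of $h^l$ over all samples. The choice $\chi=0$ gives the *plain* ReLU network. The choice $\chi=1$ gives the *centered* network, which uses mean-only batch normalization [7]. The loss is
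$$
\ell(\Theta)=\frac1{2nK}\sum_{k,i}\|z^L_{k,i}-y_k\|^2 .
$$

**Training.** The initial weights $A=(A_1,\dots,A_L)$ have independent $\mathcal N(0,\xi^2/m)$ entries. Starting from $\Theta_0=A$, we run
$$
\Theta_{t+1}=\Theta_t-\eta_t\nabla\ell(\Theta_t).
$$
The gradient is computed by backpropagation, including through $\mu^l$, with $\sigma'(0)=0$. Steps are chosen by Armijo backtracking [8]: given $\bar\eta\in(0,1)$, the step $\eta_t$ is the largest of $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ satisfying
$$
\ell(\Theta_{t+1})\le \ell(\Theta_t)-(1-\bar\eta)\,\eta_t\|\nabla\ell(\Theta_t)\|^2. \tag{1}
$$
Training stops as soon as $\ell\le\delta$. There is no weight decay.

### 2.2 The Metrics of Feature Compression and Discrimination

We use the metrics of [3]. Let $\mu_k^l$ be the mean of $h^l_{k,i}$ over class $k$.

**Definition 1.** The compression and discrimination metrics of layer $l$ are
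$$
C_l=\frac{\frac1{nK}\sum_{k,i}\|h^l_{k,i}-\mu_k^l\|^2}{\frac1K\sum_k\|\mu_k^l-\mu^l\|^2},\qquad
D_l=1-\max_{k\ne k'}\frac{\langle\mu_k^l,\mu_{k'}^l\rangle}{\|\mu_k^l\|\,\|\mu_{k'}^l\|}.
$$
The *activity* $\alpha_l$ is the fraction of positive entries of $z^l_{k,i}$, averaged over the samples.

None of these quantities changes when the weights are multiplied by a positive constant. In particular, a small initialization does not by itself make $C_l$ small.

## 3 Main Results

### 3.1 Main Theorems

**Assumption 1.** The samples are $x_{k,i}=u_k+\zeta_{k,i}$, where $u_1,\dots,u_K$ are orthonormal and, for all $k$ and $i$,
$$
\big|\|\zeta_{k,i}\|-\nu\big|\le\theta,\qquad \Big\|\frac1n\sum_{i=1}^n\zeta_{k,i}\zeta_{k,i}^T\Big\|\le\theta^2 .
$$

**Discussion on Assumption 1.** The noise level $\nu>0$ is arbitrary, so $C_0$ may be arbitrarily large. A small $\theta$ means that the noise is spread over many directions. The assumption is deterministic and allows both $n\gg d$ and $d\gg n$. It holds with $\theta=\nu/\sqrt n$ when the vectors $\zeta_{k,i}/\nu$ are orthonormal. For Gaussian noise with covariance $\nu^2I/d$, it holds with high probability with $\theta=O\big(\nu\sqrt{1/n+\log(nK)/d}\big)$.

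**Theorem 1.** *Fix $K,L\ge2$, $\nu>0$ and $\chi\in\{0,1\}$. There are constants $R,\Lambda\ge1$ and $\xi_0\in(0,1]$, depending only on $(K,L,\nu)$, with the following property.*

*Let $0<\xi\le\xi_0$, $0<\delta\le1/10$ and $\varepsilon>0$, and let $\bar\eta$ be sufficiently small in terms of $(K,L,\nu,\xi)$. Then there are $\theta_0>0$ and $T<\infty$ such that, for all data satisfying Assumption 1 with $\theta\le\theta_0$ and every width $m\ge d$, the following hold with probability at least $1-\varepsilon$.*

*(i) Convergence: training reaches $\ell\le\delta$ within $T$ steps, along a path of length at most $R$.*

*(ii) Progressive compression: the trained network satisfies*
$$
\Lambda^{-1}\alpha_l^2\,\xi^2\le\frac{C_l}{C_{l-1}}\le\Lambda\,\alpha_l\,\xi^2\qquad\text{for all } l\in[L-1].
$$

*(iii) Equi-separation: if $\chi=1$, then $\alpha_l\ge1/(3K)$, and hence*
$$
\frac{\xi^2}{9K^2\Lambda}\le\frac{C_l}{C_{l-1}}\le\Lambda\xi^2\qquad\text{for all } l\in[L-1].
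$$

Thus $C_l\le(\Lambda\xi^2)^lC_0$ in both architectures. In the centered network, every layer lowers $\log C_l$ by $2\log(1/\xi)+O(1)$. The ratio of any two layers' contributions therefore tends to one as $\xi\to0$.

For two classes we can identify the $O(1)$ term. Define
$$
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{\pi},\qquad \omega(\rho)=\frac{1-\kappa(\rho)}{2(1-\rho)} .
$$
The function $\kappa$ is increasing and convex, with $\kappa(0)=1/\pi$ and $\kappa(1)=\kappa'(1)=1$. Hence, on $(0,1)$, $\omega$ increases from $\frac12-\frac1{2\pi}\approx0.34$ to $\frac12$, and $2(1-\kappa(\rho))/\rho$ decreases from $\infty$ to $0$.

**Theorem 2.** *Let $K=2$, $\chi=1$, $L\ge2$, $\nu>0$, $0<\xi\le1/20$ and $0<\delta\le\xi^2/2$. With $\bar\eta,\varepsilon,\theta_0,T$ quantified as in Theorem 1, the following hold with probability at least $1-\varepsilon$. Training stops within $T$ steps. For the trained network and $l\in[L-1]$, define $\rho_l\in(0,1)$ by $C_l=2(1-\kappa(\rho_l))/\rho_l$. Then*
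$$
\frac{C_l}{C_{l-1}}=\frac{2^{1/L}\,\omega(\rho_l)\,\xi^2}{(1+e_l)^2}\quad\text{with}\quad\sum_{l=1}^{L-1}e_l^2\le8L\xi,
\qquad\text{and}\qquad
\Big|D_l-\frac{\rho_l}{\kappa(\rho_l)}\Big|\le\varepsilon .
$$
*The same holds if backtracking is replaced by a sufficiently small constant step size.*

**An exact law.** For fixed $L$ and $\nu$, letting $\xi\to0$ gives $\rho_l\to1$. Every layer then has the same factor
$$
C_l/C_{l-1}=(1+o(1))\,2^{1/L-1}\xi^2 .
$$
This is an effect of training. At initialization, formula (10) below gives $C_l/C_{l-1}\approx4\omega(\rho_l)>1.36$, so the metric grows with depth.

**Compression determines discrimination.** The function $\rho/\kappa(\rho)$ increases from $0$ to $1$. Up to $\varepsilon$, the points $(C_l,D_l)$ therefore lie on one decreasing curve, whatever $L$, $\nu$ and $\xi$ are. Expanding at $\rho=1$ shows that $1-D\sim C^{3/2}/(3\pi)$ on this curve as $C\to0$. The class means thus approach orthogonality geometrically in depth.

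### 3.2 Discussions on the Mechanism and Its Scope

**Learned weights miss the noise.** The update $W_l-A_l$ has bounded Frobenius norm, so it barely acts on noise that is spread over many directions. We show that the noise stays spread out after each ReLU. It therefore passes only through the initial matrices and shrinks by $O(\xi)$ per layer. The class means cannot shrink in this way if the labels are fitted. This part of the argument applies to any optimizer.

**Proposition 1.** *In Assumption 1, allow the $u_k$ to be arbitrary vectors of norm at most one. For each $R$ there are $\Lambda$ and $\xi_0$, depending only on $(R,K,L,\nu)$, such that the following holds for all $\xi\le\xi_0$ and $\varepsilon>0$. If $\theta$ is small enough, then with probability at least $1-\varepsilon$, every $\Theta$ with $\|\Theta-A\|\le R$ and $\ell(\Theta)\le1/10$ satisfies $C_l\le\Lambda\xi^2C_{l-1}$ for all $l\in[L-1]$.*

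**Gradient descent uses every layer.** The main difficulty is to bound the path length uniformly in $\xi$. If only the top $j$ layers learned, the output after a path of length $s$ would be of order $s^j\xi^{L-j}$, and fitting would need a diverging length. We show that whenever the top $j$ layers contribute fully, the next layer down receives a comparable gradient and eventually contributes fully too. Induction on $j$ gives growth of order $s^L$.

**Limitations.**

- The training results use the symmetry between classes.
- The noise level is fixed before $\theta$ is taken small, so the nearly orthonormal samples of [3] are not a special case.
- The constants $\theta_0$ and $T$ come from compactness arguments and are not explicit.
- For plain networks we do not bound $\alpha_l$ from below uniformly in $\xi$. A layer with very sparse activity would compress more than the others.
- We use the trace ratio of [3], whereas [2] uses a pseudoinverse variant.

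## 4 Relationship to Prior Arts

**Hierarchical feature learning and neural collapse.** Gawade et al. [4] derive a geometric law from the kernel equations of Bayesian deep linear networks, and leave nonlinear networks to future work. Shi, Pan and Dokmanić [9] give a phenomenological model of the nonlinear case. Súkeník, Mondelli and Lampert [10] characterize global minimizers of a deep model with unconstrained features. Jacot et al. [5] prove last-layer collapse for wide networks with a linear head and weight decay. Min, Zhu and Vidal [6] prove directional collapse for two-layer ReLU networks on orthogonally separable data. The recent work [11] studies the classification error of trained deep networks on Gaussian mixtures.

**Learning dynamics and the origin of our tools.** The picture of a small learned subspace on top of an unchanged bulk comes from the linear theory [3, 12]. Reductions of Gaussian-mixture training to class-level quantities are known for two-layer networks [13]. Deterministic wide limits after finitely many steps are a central result of tensor programs [14], and Appendix A.3 proves a weaker substitute that suffices here. Our use of Euler's identity follows the margin analysis of Lyu and Li [15]. The noise adds an error term to that identity, which our layer-by-layer induction removes. That symmetry can make ReLU dynamics linear is known for two-layer networks [16, 17]. Theorem 2 applies this idea to the class means at every depth, while the features remain nonlinear.

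## 5 Conclusion

We derived geometric layerwise compression from the training dynamics of deep ReLU networks. With centered features the rates of all layers match, and for two classes the constant is explicit. It remains open to treat asymmetric class centers dynamically, to bound the activity of plain networks from below, and to cover variance normalization. Low-dimensional within-class structure will need a different mechanism, because learned weights can detect it.

## Appendix A Proofs of Main Results

We work along an arbitrary sequence of instances (datasets and widths) with $\theta\to0$. All other parameters are fixed, and $\xi\le1$. Taking traces in Assumption 1 gives $(\nu-\theta)^2\le d\theta^2$ once $\theta\le\nu$, so $m\to\infty$.

We write $o(1)$ for a quantity whose norm tends to zero in probability, and "w.h.p." for "with probability tending to one". "Bounded" means bounded w.h.p. by a constant that does not depend on the instance. By Appendix B, $\|A_l\|\le3\xi$ for all $l$ w.h.p.

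It suffices to show that every such sequence has a subsequence on which the conclusions hold w.h.p. for some finite $T$. Indeed, if no pair $(\theta_0,T)$ worked, we could choose a failing instance for $(1/j,j)$ for every $j$.

### A.1 Properties of the Mean Network

Let $\gamma\sim\mathcal N(0,1)$ have distribution function $\Phi$ and density $\phi$. Let $Z\sim\mathcal N(0,I_m/m)$ and $\varpi(x)=\operatorname{Var}\sigma(x+\gamma)$. For $b\in\mathbb R^m$ and $\tau>0$, put $\beta=\sqrt m\,b/\tau$ and
$$
\Psi(b,\tau)=\mathbb E\,\sigma(b+\tau Z),\qquad V(b,\tau)=\big(\mathbb E\|\sigma(b+\tau Z)-\Psi(b,\tau)\|^2\big)^{1/2}.
$$

**Lemma 1.** *(a) The map $(\Psi,V)$ is smooth, positively homogeneous of degree one, and 1-Lipschitz.*

*(b) We have $\Phi^2\le\varpi\le\Phi$, $\phi^2\le\Phi$, and*
$$
\partial_{b_j}\Psi_j=\Phi(\beta_j),\qquad \partial_\tau\Psi_j=\frac{\phi(\beta_j)}{\sqrt m},\qquad V^2=\frac{\tau^2}{m}\sum_j\varpi(\beta_j).
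$$

*(c) On the set $\|b\|\le B$, $1/B\le\tau\le B$, the function $V$ is bounded away from zero, and $\nabla V$, $\Phi(\beta)/\sqrt m$ and $\phi(\beta)/\sqrt m$ are Lipschitz. The constants depend only on $B$.*

*Proof.* The map $(b,\tau)\mapsto\sigma(b+\tau Z)$ is 1-Lipschitz into $L^2$. Splitting it into its mean and centered part gives the Lipschitz claim. The rest of (a) and the formulas in (b) are direct computations.

Cauchy–Schwarz applied to $\Phi(x)=\mathbb E[\gamma\sigma(x+\gamma)]$ and $\phi(x)=\mathbb E[\gamma 1_{\gamma>-x}]$ gives $\Phi^2\le\varpi$ and $\phi^2\le\Phi$. The Poincaré inequality gives $\varpi\le\Phi$.

In (c), at least half of the $\beta_j$ are at least $-\sqrt2B^2$, which bounds $V$ below. The map $\beta/\sqrt m=b/\tau$ is Lipschitz. The functions $\Phi$, $\phi$ and $\varpi'=2(x\Phi+\phi)(1-\Phi)$ are bounded and Lipschitz. Finally, $\nabla_bV=\tau\varpi'(\beta)/(2V\sqrt m)$ and $\partial_\tau V=(V-\langle b,\nabla_bV\rangle)/\tau$. ∎

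For a tuple $u=(u_k)_k$, let $(\Pi u)_k=u_k-\frac\chi K\sum_{k'}u_{k'}$. This is an orthogonal projection. The *mean network* with weights $\Theta$ starts from $u_k^0=u_k$ and $v_k^0=\nu$, and computes
$$
b_k^l=W_l(\Pi u^{l-1})_k,\qquad \tau_k^l=\xi v_k^{l-1},\qquad (u_k^l,v_k^l)=(\Psi,V)(b_k^l,\tau_k^l).
$$
We always have $v_k^l\le\nu$. When $\Theta-A$ is bounded, Lemma 1 shows that all these quantities are bounded and that the $v_k^l$ are bounded away from zero. Define
$$
\bar\ell=\frac1{2K}\sum_k\|b_k^L-y_k\|^2,\qquad \Gamma=\frac1K\sum_k\langle b_k^L,y_k\rangle .
$$

Let $g_k^l$, $q_k^l$, $p_k^l$ and $\nabla_l\Gamma$ be the derivatives of $\Gamma$ with respect to $b_k^l$, $u_k^l$, $v_k^l$ and $W_l$. Then $g_k^L=y_k/K$, $p^{L-1}=0$, and
$$
\begin{aligned}
q_k^l&=W_{l+1}^T(\Pi g^{l+1})_k, &\qquad g_k^l&=\Phi(\beta_k^l)\odot q_k^l+p_k^l\nabla_bV,\\
p_k^{l-1}&=\xi\langle q_k^l,\phi(\beta_k^l)\rangle/\sqrt m+\xi p_k^l\,\partial_\tau V, &\qquad \nabla_l\Gamma&=\textstyle\sum_k(\Pi g^l)_k(u_k^{l-1})^T .
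\end{aligned}\tag{2}
$$
The same recursion, started from $g_k^L=(b_k^L-y_k)/K$, computes $\nabla\bar\ell$.

### A.2 Analysis of the Within-Class Noise

Write $\operatorname{Avg}_i$ for the average over the samples of one class. The next lemma uses only $\|u_k\|\le1$, and not orthonormality.

**Lemma 2.** *For each $R$, the following hold uniformly over $\|\Theta-A\|\le R$.*

*(a) We have $\ell=\bar\ell+o(1)$. For $0\le l\le L-1$,*
$$
\mu_k^l=u_k^l+o(1),\qquad \operatorname{Avg}_i\|h^l_{k,i}-\mu_k^l\|^2=(v_k^l)^2+o(1).
$$

*(b) For every bounded Lipschitz $f:\mathbb R\to\mathbb R$ and $l\in[L-1]$,*
$$
\operatorname{Avg}_i\frac1m\sum_jf\big(\sqrt m\,(z^l_{k,i})_j\big)=\frac1m\sum_j\mathbb Ef\big(\sqrt m\,(b_k^l)_j+\tau_k^l\gamma\big)+o(1).
$$

*Proof.* Fix a class and drop its index. Let $\mathbf b=(b^1,\dots,b^{L-1})$ be arbitrary vectors of norm at most a constant $B$. Starting from $\zeta_i^0=\zeta_i$ and $v^0=\nu$, define
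$$
\tau^l=\xi v^{l-1},\qquad v^l=V(b^l,\tau^l),\qquad \zeta_i^l=\sigma(b^l+A_l\zeta_i^{l-1})-\Psi(b^l,\tau^l).
$$
When $\|A_l\|\le3\xi$ for all $l$, these quantities are bounded and Lipschitz in $\mathbf b$, with constants independent of the instance. Set
$$
Q_1^l=\operatorname{Avg}_i\big|\|\zeta_i^l\|-v^l\big|,\qquad Q_2^l=\big\|\operatorname{Avg}_i\zeta_i^l(\zeta_i^l)^T\big\|^{1/2}.
$$
Let $Q_3^l$ be the difference of the two averages in (b), with $z_i^l$ replaced by $b^l+A_l\zeta_i^{l-1}$. For every matrix $E$,
$$
\operatorname{Avg}_i\|E\zeta_i^l\|^2\le\|E\|_F^2\,(Q_2^l)^2. \tag{3}
$$

We show by induction that all three statistics are $o(1)$ uniformly in $\mathbf b$. Assumption 1 covers $Q_1^0$ and $Q_2^0$. For the inductive step, condition on $A_1,\dots,A_{l-1}$.

*Expectations.* Let $S_{ii'}$ be the Gram matrix of $(\zeta_i^{l-1},\zeta_{i'}^{l-1})$. The induction hypothesis and (3) give $\operatorname{Avg}_{i,i'}\|S_{ii'}-(v^{l-1})^2I\|=o(1)$. The pair $[A_l\zeta_i^{l-1},A_l\zeta_{i'}^{l-1}]$ has the law of $\xi[Z,Z']S_{ii'}^{1/2}$, where $Z'$ is an independent copy of $Z$.

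All moments involved are bounded. We may therefore replace this pair by $[\tau^lZ,\tau^lZ']$, at cost $o(1)$, in the expectations of $Q_1^l$, $Q_3^l$ and $\operatorname{Avg}_{i,i'}\langle\zeta_i^l,\zeta_{i'}^l\rangle^2$. The last expression is an upper bound for $(Q_2^l)^4$.

After the replacement, $Q_3^l$ has mean zero. The vectors $\zeta_i^l$ and $\zeta_{i'}^l$ become independent, with independent centered coordinates whose fourth moments are $O(m^{-2})$. Their squared norms have mean $(v^l)^2$ and variance $O(1/m)$, and their inner product has second moment $O(1/m)$. So all three conditional expectations are $o(1)$, uniformly in $\mathbf b$.

*Uniformity.* Let $\bar Q=\sup_{\mathbf b}Q_2^{l-1}=o(1)$. By (3), each statistic is $O(\bar Q)$-Lipschitz in $A_l$ for the Frobenius norm. By Gaussian concentration, it deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-c\,m\varepsilon^2/\bar Q^2)$. An $\varepsilon$-net of the parameters $\mathbf b$ has only $\exp(O_\varepsilon(m))$ points. A union bound and the Lipschitz dependence on $\mathbf b$ complete the induction.

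*Comparison with the network.* For class $k$, take $\mathbf b=(b_k^l)_l$ from the mean network at $\Theta$. We claim that $h^l_{k,i}=u_k^l+\zeta^l_{k,i}+o(1)$ in mean square over $i$. This is exact for $l=0$. If it holds at $l-1$, then $\mu_k^{l-1}=u_k^{l-1}+o(1)$, because $\|\operatorname{Avg}_i\zeta_{k,i}^{l-1}\|\le Q_2^{l-1}$. Hence
$$
z^l_{k,i}=b_k^l+A_l\zeta^{l-1}_{k,i}+(W_l-A_l)\zeta^{l-1}_{k,i}+o(1).
$$
The third term is $o(1)$ by (3), and applying $\sigma$ gives the claim at layer $l$. Since $\|W_L\|_F$ is bounded, (3) also gives $z^L_{k,i}=b_k^L+o(1)$. The bounds on $Q_1$, $Q_2$ and $Q_3$ now yield (a) and (b). ∎

### A.3 Analysis of Gradients and Symmetry

Lemma 2 compares function values. To compare gradients, we must show that backpropagated vectors do not concentrate on a few neurons.

In this subsection, probabilities refer to $A$ and to an independent, uniformly random training sample $I$. Consider a random vector $X=X_I(A)$, which need not depend on $I$.

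- $X$ is *stable* if for each $\varepsilon>0$ there is $r>0$ with the following property. For all late instances there are sets $\mathcal G_i$ with $\mathbb P(A\in\mathcal G_I)\ge1-\varepsilon$ such that $\|X_i(A)-X_i(A')\|\le\varepsilon$ whenever $A,A'\in\mathcal G_i$ and $\|A-A'\|\le r$.
- $X\in\mathbb R^m$ is *flat* if for each $\varepsilon>0$ there is $M$ with $\limsup\mathbb P(\|X^{>M}\|>\varepsilon)\le\varepsilon$. Here $X^{>M}$ keeps only the entries of magnitude above $M/\sqrt m$.

**Lemma 3.** *Let $X$ be bounded and stable.*

*(a) If $X$ is a scalar that does not depend on $I$, then it is within $o(1)$ of a deterministic number.*

*(b) If $X\in\mathbb R^m$ has exchangeable coordinates given $I$, then it is flat.*

*Proof.* Replacing $X$ by $X1_{\|X\|\le B}$, we may assume $\|X\|\le B$ with $B\ge1$. Fix $\varepsilon<1$ and the corresponding $r$ and $\mathcal G_i$.

Take a maximal $\varepsilon r$-separated subset of $\mathcal G_i$. On this subset $X_i$ is $2B/r$-Lipschitz, as one sees by treating distances below and above $r$ separately. Extend it by Kirszbraun's theorem and project onto the ball of radius $B$, obtaining $\tilde X_i$. On $\mathcal G_i$ we have $\|X_i-\tilde X_i\|\le\varepsilon+2B\varepsilon$, so $\mathbb E\|X-\tilde X\|\le5B\varepsilon$. Therefore
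$$
U=\mathbb E[X\mid I]+\big(\tilde X-\mathbb E[\tilde X\mid I]\big)\qquad\text{satisfies}\qquad\mathbb E\|X-U\|\le10B\varepsilon .
$$
By Gaussian concentration, each coordinate of the bracket has fourth moment $O_\varepsilon(m^{-2})$. This proves (a).

In (b), the entries of $\mathbb E[X\mid I]$ are equal, hence at most $B/\sqrt m$ in magnitude. So $\mathbb E\sum_jU_j^4=O_\varepsilon(1/m)$ and $\mathbb E\|U^{>M/2}\|^2=O_\varepsilon(M^{-2})$. The conclusion follows from $\|X^{>M}\|\le2\|X-U\|+2\|U^{>M/2}\|$. ∎

Call a random parameter $\Theta=\Theta(A)$ *regular* if $\Theta-A$ is bounded and stable, and the map $A\mapsto\Theta(A)$ commutes with permutations of the neurons within each hidden layer. Call a function $X_i(\cdot)$ of the weights *continuous at $\Theta$* if for each $\varepsilon>0$ there is $r>0$ with
$$
\limsup\ \mathbb P\Big(\sup_{\|\Theta'-\Theta\|\le r}\|X_I(\Theta')-X_I(\Theta)\|>\varepsilon\Big)\le\varepsilon .
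$$
If $\Theta$ is regular and $X$ is continuous at $\Theta$, then $X_I(\Theta)$ is stable, by intersecting the good events.

**Lemma 4.** *If $\Theta$ is regular, then all forward quantities, backpropagated quantities and gradients of both networks are continuous at $\Theta$. Moreover, $\nabla\ell(\Theta)=\nabla\bar\ell(\Theta)+o(1)$.*

*Proof.* All these quantities are bounded near $\Theta$, and the forward ones are Lipschitz. In the ReLU network, with $i$ now ranging over all samples and $y_i$ the label of sample $i$, backpropagation reads
$$
\hat g_i^L=z_i^L-y_i,\qquad \hat q_i^l=W_{l+1}^T\big(\hat g_i^{l+1}-\chi\operatorname{Avg}_{i'}\hat g_{i'}^{l+1}\big),\qquad \hat g_i^l=1_{z_i^l>0}\odot\hat q_i^l ,
$$
and $\nabla_l\ell=\operatorname{Avg}_i\hat g_i^l(h_i^{l-1}-\chi\mu^{l-1})^T$. Continuity is preserved by sums, bounded bilinear operations and sample averages. By Lemma 1(c), only the entrywise products here and in (2) need an argument.

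We use downward induction on $l$. If $\hat q^l$ and $q_k^l$ are continuous at $\Theta$, then their values are stable and have exchangeable coordinates. By Lemma 3 they are flat. Let primes denote values at $\Theta'$, where $\|\Theta'-\Theta\|\le r$. In the mean network,
$$
\|(\Phi(\beta')-\Phi(\beta))\odot q\|\le M\|\Phi(\beta')-\Phi(\beta)\|/\sqrt m+\|q^{>M}\|\le O(Mr)+\|q^{>M}\| .
$$
In the ReLU network, $\|z_i'-z_i\|=O(r)$. Gate $j$ can change only if $\sqrt m|z_{ij}|\le\sqrt r$ or $\sqrt m|z'_{ij}-z_{ij}|>\sqrt r$. The second case covers a fraction $O(r)$ of the coordinates. The first covers a fraction $F_i$ that does not depend on $\Theta'$. Since $\tau_k^l$ is bounded below, Lemma 2(b) gives $\operatorname{Avg}_iF_i\le O(\sqrt r)+o(1)$. Thus
$$
\|(1_{z_i'>0}-1_{z_i>0})\odot\hat q_i\|^2\le M^2\big(F_i+O(r)\big)+\|\hat q_i^{>M}\|^2 .
$$
In both networks, choosing first $M$ and then $r$ proves continuity.

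Along a line segment, $\ell$ is Lipschitz and its derivative agrees almost everywhere with backpropagation. Let $U$ be the unit direction of $\nabla(\ell-\bar\ell)(\Theta)$. Then
$$
\int_0^r\big\langle\nabla(\ell-\bar\ell)(\Theta+xU),U\big\rangle\,dx=(\ell-\bar\ell)(\Theta+rU)-(\ell-\bar\ell)(\Theta)=o(1)
$$
by Lemma 2(a). So $\|\nabla(\ell-\bar\ell)(\Theta)\|$ is at most $o(1)$ plus the oscillation of the two gradients within distance $r$. Letting $r\to0$ finishes the proof. ∎

A *schedule* $\boldsymbol\eta$ is a finite deterministic list of positive step sizes. Let $\Theta_{\boldsymbol\eta}$ be the result of gradient descent on $\ell$ from $A$ with these steps.

**Lemma 5.** *Each $\Theta_{\boldsymbol\eta}$ is regular. At $\Theta_{\boldsymbol\eta}$, the scalars $\langle u_k^l,u_{k'}^l\rangle$, $v_k^l$ and $p_k^l$ change by only $o(1)$ when the class indices are permuted. Moreover,*
$$
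b_k^L=\Gamma y_k+o(1),\qquad \ell=\tfrac12(1-\Gamma)^2+o(1),\qquad \nabla\ell=-(1-\Gamma)\nabla\Gamma+o(1). \tag{4}
$$

*Proof.* Let $\bar\Theta_{\boldsymbol\eta}$ be the corresponding iterate for $\bar\ell$. By Lemma 4 and induction on the number of steps, both iterates are regular and they differ by $o(1)$.

Given a permutation of the classes, let $O$ and $O'$ be orthogonal matrices that realize it on $(u_k)$ and $(y_k)$. The isometry
$$
\Theta\mapsto(W_1O,W_2,\dots,W_{L-1},O'^TW_L)
$$
preserves $\bar\ell$, $\Gamma$ and the law of $A$. Hence it preserves the law of $\bar\Theta_{\boldsymbol\eta}$. It permutes the class indices in the listed scalars and in $\langle b_k^L,y_{k'}\rangle$. Each of these scalars therefore has the same law as its permuted version, and by Lemma 3(a) the two differ by $o(1)$.

In particular, $\langle b_k^L,y_k\rangle=\Gamma+o(1)$, and the numbers $\langle b_k^L,y_{k'}\rangle$ with $k'\neq k$ agree up to $o(1)$. The labels sum to zero and span $\mathbb R^{K-1}$, so $b_k^L=\Gamma y_k+o(1)$. The rest of (4) follows from Lemmas 2 and 4. ∎

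### A.4 Analysis of the Path Length

We consider schedules with entries in a fixed countable set that contains all $\bar\eta2^{-j}$. By Lemma 3(a) and a diagonal argument, we pass to a subsequence on which $\ell$, $\Gamma$ and each $\|\nabla_l\Gamma\|_F$ converge in probability to constants at every $\Theta_{\boldsymbol\eta}$.

Denote the limits of $\ell$, $\Gamma$, $\|\nabla\Gamma\|$, $\|\nabla\ell\|$ and the path length by $\ell_{\boldsymbol\eta}$, $\Gamma_{\boldsymbol\eta}$, $N_{\boldsymbol\eta}$, $G_{\boldsymbol\eta}$ and $s_{\boldsymbol\eta}$. By (4), $G_{\boldsymbol\eta}=\sqrt{2\ell_{\boldsymbol\eta}}\,N_{\boldsymbol\eta}$. The matrix $A_L$ has $K-1$ rows and is independent of the initial features, so the empty schedule has $\Gamma=0$ and $\ell=1/2$.

For constants $c\in(0,1)$ and $M\ge1$, and for $s,a\ge0$, write $S=1+s$ and define
$$
H_j=\frac{\big(ja-M(j-1)S^{j-1}\big)_+}{s+M},\qquad
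J_j=\frac{ca}{S}\min\Big\{1,\frac{a^2}{S^{2j}}\Big\}1_{a>MS^{j-1/2}}\quad(j<L),\qquad J_L=0,
$$
$$
H(s,a)=\max\Big\{c\,1_{s<c},\ \max_{j\in[L]}\sqrt{H_j^2+J_j^2}\Big\}.
$$
The function $H$ is lower semicontinuous and nondecreasing in $a$. The term $H_j$ will bound the gradient of the top $j$ layers, and $J_j$ that of the next layer down.

**Lemma 6.** *There are $c$ and $M$, depending only on $(K,L,\nu)$, such that every schedule with $\Gamma_{\boldsymbol\eta}\ge0$ satisfies*
$$
N_{\boldsymbol\eta}/\xi^{L-1}\ge H\big(s_{\boldsymbol\eta}/\xi,\ \Gamma_{\boldsymbol\eta}/\xi^L\big).
$$

*Proof.* Replacing $(\Theta,\xi)$ by $(\Theta/\xi,1)$ in the mean network divides $\Gamma$ by $\xi^L$ and $\nabla\Gamma$ by $\xi^{L-1}$. We work in these units, writing $s$ for the path length, $a$ for $\Gamma$, and $N_l$ for $\|\nabla_l\Gamma\|_F$. We omit $o(1)$ terms, which vanish in the limit. The symbol $\lesssim$ hides constants that depend only on $(K,L,\nu)$.

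We have $\|W_l\|\le3S$. Hence (2) gives $\|q^l\|\lesssim S^{L-l}$ and $\|p^{l-1}\|\lesssim S^{L-l}$.

*Step 1: the top $j$ layers.* With the later weights fixed, $\Gamma$ is homogeneous of degree one in $(b^l,v^{l-1})$. Euler's identity gives
$$
a=\langle\nabla_l\Gamma,W_l\rangle+\sum_kp_k^{l-1}v_k^{l-1}.
$$
The matrix $\nabla_l\Gamma$ has rank at most $K$, so $|\langle\nabla_l\Gamma,A_l\rangle|\le3\sqrt KN_l$. Therefore
$$
a\le N_l\big(\|W_l-A_l\|_F+3\sqrt K\big)+\nu\sum_k|p_k^{l-1}|. \tag{5}
$$
Sum (5) over $l>L-j$, recall that $p^{L-1}=0$, and apply Cauchy–Schwarz. This gives $\big(\sum_{l>L-j}N_l^2\big)^{1/2}\ge H_j$.

*Step 2: the class means are well conditioned.* Put $\Delta_l=\|u_1^l-u_2^l\|$. By Lemma 5, the Gram matrix of $(u_k^l)_k$ has equal diagonal entries and equal off-diagonal entries. The latter are nonnegative, since $u_k^l\ge0$ for $l\ge1$ and the inputs are orthonormal. Its least eigenvalue is therefore $\Delta_l^2/2$. By (2),
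$$
N_l\ge\Delta_{l-1}\|\Pi g^l\|/\sqrt2 . \tag{6}
$$
Lemma 5 also gives $\tau_1^l=\tau_2^l$, so $\Delta_l\le3S\Delta_{l-1}$. By (4), $3S\Delta_{L-1}\ge\|b_1^L-b_2^L\|\ge a$. Hence
$$
\Delta_{l-1}\ge a/(3S)^{L-l+1}. \tag{7}
$$

*Step 3: the next layer.* Let $l=L-j\ge1$ and $a>0$. By (2), Cauchy–Schwarz and $\phi^2\le\Phi$,
$$
\sum_k|p_k^{l-1}|\lesssim\langle q^l,\Phi(\beta^l)\odot q^l\rangle^{1/2}+\|p^l\| .
$$
Since $\Pi q^l=q^l$ and $\|\nabla_bV\|\le1$, the formula for $g^l$ together with (6) and (7) gives
$$
\langle q^l,\Phi(\beta^l)\odot q^l\rangle\le\|q^l\|\big(\|\Pi g^l\|+\|p^l\|\big)\lesssim S^j\big(N_lS^{j+1}/a+S^{j-1}\big).
$$
Insert these bounds into (5), divide by $a$, and put $x=N_lS/a$. We obtain
$$
1\lesssim x+\sqrt x\,S^j/a+S^{j-1/2}/a .
$$
If $a>MS^{j-1/2}$ with $M$ large, the last term can be absorbed. Then $x\gtrsim\min\{1,a^2/S^{2j}\}$, which is the bound $N_{L-j}\ge J_j$.

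*Step 4: near initialization.* Take $\Theta=A$ and condition on the layers before $l$. The function $\Psi(b,\tau)-b/2$ is even in $b$, and the rows of $A_l$ are independent and symmetric. The law of large numbers gives
$$
\langle u_1^l-u_2^l,\ b_1^l-b_2^l\rangle=\Delta_{l-1}^2/2,\qquad\|b_1^l-b_2^l\|=\Delta_{l-1}.
$$
So $\Delta_l\ge\Delta_{l-1}/2$, and $\Delta_{L-1}\gtrsim1$ at $A$. By Lipschitz continuity in the weights, this persists for $s<c$ when $c$ is small. Since $\|\Pi g^L\|=K^{-1/2}$, inequality (6) gives $N_L\ge c$ there. ∎

**Lemma 7.** *There are $c_*,s_*>0$, depending only on $(K,L,\nu)$, with the following property. If $a:[0,\bar s]\to[0,\infty)$ is nondecreasing and $a'\ge H(s,a)$ almost everywhere, then $a(s)\ge c_*s^L$ for $s_*\le s\le\bar s$.*

*Proof.* The increment of a nondecreasing function is at least the integral of its derivative. No constant below depends on $a$ or $\bar s$.

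First, $a(c)\ge c^2$. Then $a'\ge H_1=a/(s+M)$ gives $a\gtrsim S$ for $s\ge c$.

Suppose $j<L$ and $a\gtrsim S^j$ beyond some constant. For large $s$, the indicator in $J_j$ equals one, $J_j/a\gtrsim1/S$, and $H_j/a\ge(j-O(1/S))/S$. So there is $\iota>0$ with $(\log a)'\ge(j+\iota)/S$ beyond a constant, and hence $a\gtrsim S^{j+\iota}$. It follows that
$$
(\log a)'\ge\frac{H_{j+1}}{a}\ge\frac{j+1-O(S^{-\iota})}{s+M}.
$$
The error term is integrable, so $a\gtrsim S^{j+1}$. Induction on $j$ proves the lemma. ∎

Call a schedule *descending* if every step is at most $\bar\eta$ and satisfies (1) with the limiting values. Fix any $R_0>\max\{s_*,c_*^{-1/L}\}$.

**Lemma 8.** *If $\bar\eta$ is small enough in terms of $(K,L,\nu,\xi,R_0)$, then every descending schedule has $s_{\boldsymbol\eta}\le R_0$.*

*Proof.* Index the prefixes of the schedule by $t$. Let $s_t$ be the limiting path length divided by $\xi$, and let $a_t=\xi^{-L}(1-\sqrt{2\ell_t})$. Then $s_0=a_0=0$. By (4), $0\le a_t\le\xi^{-L}\min\{1,\Gamma_t\}$.

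The descent condition and the concavity of the square root give $\sqrt{2\ell_t}-\sqrt{2\ell_{t+1}}\ge(1-\bar\eta)\eta_tG_tN_t$. By Lemma 6,
$$
a_{t+1}-a_t\ge(1-\bar\eta)(s_{t+1}-s_t)\,H(s_t,a_t). \tag{8}
$$
While $s_t\le R_0/\xi$, the gradient is bounded, so $s_{t+1}-s_t=O(\bar\eta/\xi)$.

Suppose that numerical sequences with these properties pass $R_0/\xi$ for arbitrarily small $\bar\eta$. View each as the step function equal to $a_t$ on $[s_t,s_{t+1})$. By Helly's theorem, a subsequence with $\bar\eta\to0$ converges pointwise on $[0,R_0/\xi]$ to a nondecreasing function $a\le\xi^{-L}$. Summing (8) and applying Fatou's lemma gives
$$
a(y)-a(x)\ge\int_x^yH(s,a(s))\,ds\qquad\text{for all }x<y .
$$
Lemma 7 then gives $c_*(R_0/\xi)^L\le\xi^{-L}$, contradicting the choice of $R_0$. This argument concerns only numerical sequences, so the threshold on $\bar\eta$ does not depend on the instances. ∎

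### A.5 Termination of Gradient Descent

**Lemma 9.** *Let $\bar\eta$ be as in Lemma 8, and let $0<\delta<1/2$. There is a finite set of descending schedules such that, w.h.p., training follows one of them and then stops with $\ell\le\delta$.*

*Proof.* Call a descending schedule with entries in $\{\bar\eta2^{-j}\}$ *admissible* if two further conditions hold. Each step starts at limiting loss at least $\delta$. For each step $\eta<\bar\eta$, the alternative step $2\eta$ does not satisfy the limiting form of (1) strictly. Admissible schedules form a tree, and we show that it is finite.

*Gradients do not vanish.* At the root, $N>0$ by Lemma 6, and so $a_1>0$ by (8). At a later node of the same branch with $\ell_t\ge\delta$, the term $H_1$ gives
$$
G_t\ge\sqrt{2\delta}\,\xi^{L-1}a_1/(R_0/\xi+M)>0. \tag{9}
$$

*Short steps succeed.* Let $\Theta$ be regular and $G>0$. By Lemma 4 there is $r>0$ such that, with probability at least $1/2$ in all late instances, $\nabla\ell$ stays within $\bar\eta G/4$ of $\nabla\ell(\Theta)$ on the ball of radius $3r$ around $\Theta$.

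Suppose that $\|\Theta_{\boldsymbol\eta}-\Theta\|\le r$ w.h.p., that $G_{\boldsymbol\eta}\ge G$, and that $\eta G_{\boldsymbol\eta}\le r$. Integrating the gradient along the step and passing to the deterministic limits gives
$$
\ell_{(\boldsymbol\eta,\eta)}\le\ell_{\boldsymbol\eta}-(1-\bar\eta/2)\,\eta\, G_{\boldsymbol\eta}^2 .
$$
So (1) holds strictly in the limit. Taking $\Theta=\Theta_{\boldsymbol\eta}$ shows that each node has finitely many children.

*There is no infinite branch.* On such a branch, Lemma 8 gives $\sum_t\eta_tG_t\le R_0$, and (9) gives $\eta_t\to0$. In the $j$-th instance, set $\Theta_\infty=\Theta_{t(j)}$. Here $t(j)\to\infty$ so slowly that the first $t(j)$ step lengths differ from their limits by $o(1)$ in total. For each fixed $t$,
$$
\|\Theta_\infty-\Theta_t\|\le\sum_{t'\ge t}\eta_{t'}G_{t'}+o(1).
$$
By its definition, stability passes to any vector that stable vectors approximate arbitrarily well in probability. So $\Theta_\infty$ is regular. Apply the previous paragraph with $\Theta=\Theta_\infty$ and with $G$ from (9). For large $t$, we have $\eta_t<\bar\eta$ and the step $2\eta_t$ satisfies (1) strictly. This contradicts admissibility.

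By König's lemma, the tree is finite. At a node with limiting loss below $\delta$, training stops w.h.p. At any other node, some step satisfies (1) strictly in the limit, so backtracking w.h.p. examines only a fixed finite set of steps. Each inadmissible step in this set is selected with probability tending to zero. A union bound over the tree finishes the proof. ∎

### A.6 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $\|\Theta-A\|\le R$ and $\ell\le1/10$. By Lemma 2, $\bar\ell\le1/8$ w.h.p. Set $u^L=b^L$ and
$$
B_l^2=\frac1{2K^2}\sum_{k,k'}\|u_k^l-u_{k'}^l\|^2 .
$$
For $l<L$, this is the denominator of $C_l$ up to $o(1)$. We have $B_0\le1$. Since the labels are centered unit vectors, $B_L\ge1-\sqrt{2\bar\ell}\ge1/2$.

Put $M=R+3$. Lemma 1(a) gives $B_l\le MB_{l-1}+\xi\nu$. Choose $\xi_0$ so that $\xi_0\nu\le\frac14(2M)^{-L}$. Downward induction then gives $B_l\ge\frac12(2M)^{l-L}$ and $B_l\le2MB_{l-1}$. Thus every $B_l$ lies between two positive constants that do not depend on $\xi$.

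The numerator of $C_l$ is $\frac1K\sum_k(v_k^l)^2+o(1)$, and Lemma 1(b) gives $v_k^l\le\xi v_k^{l-1}$. For fixed $\xi$ the $v_k^l$ are bounded away from zero, so the $o(1)$ terms can be absorbed into $\Lambda$. ∎

*Proof of Theorem 1.* Part (i) follows from Lemmas 8 and 9, with $R=R_0+1$. The bounds on $B_l$ above therefore apply to the trained network.

Lemma 5 holds simultaneously for the finitely many schedules of Lemma 9. So the $v_k^{l-1}$ agree across classes up to $o(1)$. The ratio of the numerators of $C_l$ and $C_{l-1}$ is then
$$
\frac{\xi^2}{Km}\sum_{k,j}\varpi(\beta^l_{k,j})+o(1).
$$
Let $\bar\alpha_l=\frac1{Km}\sum_{k,j}\Phi(\beta^l_{k,j})$. By Lemma 1(b) and Jensen's inequality, the main term lies between $\xi^2\bar\alpha_l^2$ and $\xi^2\bar\alpha_l$. Applying Lemma 2(b) to Lipschitz approximations of $1_{x>0}$ gives $\alpha_l=\bar\alpha_l+o(1)$. For fixed $\xi$, $\bar\alpha_l$ is bounded away from zero by Lemma 1, so the errors can again be absorbed. This proves (ii).

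If $\chi=1$, then $\sum_kb_k^l=0$. For each neuron $j$, some class therefore has $\beta^l_{k,j}\ge0$. Hence $\bar\alpha_l\ge1/(2K)$, which proves (iii). ∎

### A.7 Proof of Theorem 2

Put $\tilde u^l=(u_1^l-u_2^l)/2$ and $b^l=W_l\tilde u^{l-1}$. Centering gives $b_1^l=-b_2^l=b^l$ and $q_1^l=-q_2^l$.

**The mean difference follows a linear network.** Fix a schedule. At $\Theta_{\boldsymbol\eta}$, Lemma 5 gives $\tau_1^l=\tau_2^l+o(1)$. Since $\Psi(b,\tau)-\Psi(-b,\tau)=b$, we obtain $\tilde u^l=\frac12W_l\tilde u^{l-1}+o(1)$. Hence $\Gamma=\Gamma^{\rm lin}+o(1)$, where
$$
\Gamma^{\rm lin}=\lambda_*^{-L}\,W_L\cdots W_1\hat u,\qquad \hat u=\frac{u_1-u_2}{\sqrt2},\qquad\lambda_*=2^{1-1/(2L)} .
$$

Next, $p^l=o(1)$ by downward induction. Indeed, if $p^l=o(1)$, then (2) and the evenness of $\phi$ give $p_1^{l-1}+p_2^{l-1}=o(1)$. Lemma 5 gives $p_1^{l-1}-p_2^{l-1}=o(1)$.

Because $x\phi(x)$ is bounded, $\Phi(\beta_1^l)+\Phi(\beta_2^l)=1+o(1)$ uniformly over coordinates. With $\tilde g^l=g_1^l-g_2^l$, the recursion (2) becomes
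$$
\tilde g^L=1,\qquad \tilde g^l=\tfrac12W_{l+1}^T\tilde g^{l+1}+o(1),\qquad\nabla_l\Gamma=\tilde g^l(\tilde u^{l-1})^T .
$$
Thus $\nabla\Gamma=\nabla\Gamma^{\rm lin}+o(1)$. The loss $\ell^{\rm lin}=\frac12(1-\Gamma^{\rm lin})^2$ has a Lipschitz gradient at bounded distance from $A$. By (4) and induction on the steps, $\Theta_{\boldsymbol\eta}$ is within $o(1)$ of the gradient descent iterate for $\ell^{\rm lin}$.

**The metrics.** Gradient descent on $\ell^{\rm lin}$ commutes with rotations of each hidden layer, and these preserve the law of $A$. So for $l\in[L-1]$ we can write $b^l=\|b^l\|Z'+o(1)$ with $Z'\sim\mathcal N(0,I/m)$. By Lemma 3(a), $\|b^l\|$ and $\tau_1^l$ are asymptotically deterministic.

Put $P=\|b^l\|^2+(\tau_1^l)^2$ and $\rho=\|b^l\|^2/P$. The law of large numbers and the arc-cosine formula give, up to $o(1)$,
$$
\|u_k^l\|^2=\frac{P\kappa(\rho)}2,\qquad\langle u_1^l,u_2^l\rangle=\frac{P\kappa(-\rho)}2,\qquad(v_k^l)^2=\frac{P(1-\kappa(\rho))}2,\qquad\|\tilde u^l\|^2=\frac{P\rho}4 .
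$$
Let $\lambda_l=\|W_l\tilde u^{l-1}\|/\|\tilde u^{l-1}\|$ for $l\in[L]$. Suppose that the $\|\tilde u^l\|$ are bounded away from zero. Using $\kappa(\rho)-\kappa(-\rho)=\rho$ and Lemma 2, we obtain, up to $o(1)$,
$$
C_l=\frac{2(1-\kappa(\rho))}{\rho},\qquad D_l=\frac{\rho}{\kappa(\rho)},\qquad\frac{C_l}{C_{l-1}}=\frac{4\xi^2\omega(\rho)}{\lambda_l^2}. \tag{10}
$$
The supposition holds at initialization, where $\lambda_l=\xi+o(1)$. It also holds when training stops, where $\Gamma\ge1-\xi-o(1)$ and the weights are bounded. In both cases $\rho$ stays in a compact subset of $(0,1)$, so $\rho_l=\rho+o(1)$.

**All layers have nearly the same gain.** Let $F=W_L\cdots W_1\hat u$. Then
$$
\prod_{l=1}^L\|\nabla_lF\|_F=\prod_{l=1}^{L-1}\|W_L\cdots W_{l+1}\|\,\|W_l\cdots W_1\hat u\|\ge|F|^{L-1}.
$$
By the AM–GM inequality, $\|\nabla\Gamma^{\rm lin}\|\ge\sqrt L\,|\Gamma^{\rm lin}|^{1-1/L}/\lambda_*$.

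We may therefore replace $H$ in Lemma 6 by $\max\{H,\sqrt L\,a^{1-1/L}/\lambda_*\}$. In Lemma 7, $a(s)>0$ for $s>0$, and the new term gives $(a^{1/L})'\ge1/(\sqrt L\lambda_*)$. So $a(s)\ge(s/(\sqrt L\lambda_*))^L$ for all $s$. Lemmas 8 and 9 then hold with $R_0=\sqrt L(\lambda_*+\xi)$.

For the trained network, put $x_l=\lambda_l/\lambda_*$. Since $\lambda_l\le\|W_l-A_l\|_F+3\xi$ and $\lambda_*>4/3$,
$$
\sum_{l=1}^Lx_l^2\le L(1+3\xi)^2+o(1),\qquad\prod_{l=1}^Lx_l=|\Gamma|+o(1)\ge1-\xi-o(1).
$$
The inequality $(x-1)^2\le x^2-1-2\log x$ gives, for $\xi\le1/20$ and $L\ge2$,
$$
\sum_l(x_l-1)^2\le L(6\xi+9\xi^2)-2\log(1-\xi)+o(1)\le7.6\,L\xi+o(1).
$$
Since $4/\lambda_*^2=2^{1/L}$, formula (10) proves the theorem with $e_l=x_l-1+o(1)$.

**Constant step sizes.** Fix $\bar\eta$ as above. The gradient of $\ell^{\rm lin}$ is bounded and Lipschitz on $\|\Theta-A\|\le R_0+1$. A sufficiently small constant step taken within distance $R_0$ therefore satisfies the limiting form of (1). By induction and Lemma 8, every constant schedule with this step is descending. By (9), step lengths are bounded below while the limiting loss is at least $\delta$, so this loss falls below $\delta$ after finitely many steps. The rest of the proof is unchanged. ∎

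## Appendix B Auxiliary Results

We use the following standard facts. See [18, 19] for the first three.

1. **Gaussian concentration and the Poincaré inequality.** If $X\sim\mathcal N(0,s^2I)$ and $F$ is $M$-Lipschitz, then $\mathbb P(|F(X)-\mathbb EF(X)|>t)\le2e^{-t^2/(2M^2s^2)}$ and $\operatorname{Var}F(X)\le s^2\,\mathbb E\|\nabla F(X)\|^2$.
2. **Gaussian matrices.** An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-2e^{-t^2/2}$.
3. **Nets.** A ball of radius $B$ in $\mathbb R^m$ has an $\varepsilon$-net with at most $(1+2B/\varepsilon)^m$ points.
4. **Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
5. **Helly's theorem.** A uniformly bounded sequence of nondecreasing functions on an interval has a pointwise convergent subsequence.
6. **König's lemma.** An infinite, finitely branching tree has an infinite branch.
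7. **Arc-cosine formula** [20]. If $X,Y$ are jointly Gaussian and standard with correlation $\rho$, then $\mathbb E\,\sigma(X)\sigma(Y)=\kappa(\rho)/2$.
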